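# How Much Regularization Does the Posterior of an Instrumental Regression Need? Sharp Thresholds for Commuting Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni argue that sampling the instruments makes the Gaussian posterior of an instrumental regression inconsistent, and they correct it with a Tikhonov parameter $\alpha_n$. We determine when this correction is needed for $L^2$ consistency in probability. The conditional expectation operator $K$ is known and injective, and the reduced form errors are Gaussian. The prior covariance $\Omega_0$ commutes with $K^*K$, so the corresponding white noise posterior is consistent at every square integrable function.

Our main example has one regressor, jointly normal with the instruments, a first stage correlation $\rho$, and $\Omega_0=(K^*K)^s$ with $s>0$. The ordinary posterior is consistent at every square integrable truth if and only if $\rho^{1+s}\le 1/e$. For $\alpha_n=n^{-\gamma}$, $0<\gamma\le1$, the condition is $\gamma\le(1+s)\log(1/\rho)$. Beyond this threshold the posterior escapes to infinity at a polynomial rate, for almost every perturbation of any truth by a suitable Gaussian series.

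Over the class of commuting priors with bounded variance function, consistency on the range of $\Omega_0^{\theta/2}$, $0\le\theta\le1$, is guaranteed if and only if $n(\alpha_n+1/n)^{2-\theta}$ stays away from zero.

**JEL codes:** C11, C14, C30.

**Keywords:** Instrumental Regression, Posterior Inconsistency, Tikhonov Regularization, Random Design, Hermite Polynomials.

## 1 Introduction

An instrumental regression is a function $\varphi$ that satisfies $\mathbb E(Y-\varphi(Z)|W)=0$, where $Z$ is endogenous and $W$ is a vector of instruments. Writing $K\varphi=\mathbb E(\varphi(Z)|W)$, we observe $K\varphi$ with noise at $n$ random values of $W$. A Gaussian prior with covariance proportional to $\Omega_0$ then gives an explicit posterior.

Florens and Simoni [3] state in their Lemma 1 that this posterior is inconsistent. Their reason is that the prior supplies a ridge of size $1/n$, whereas the sampled operator approaches its limit only at the rate $n^{-1/2}$. They therefore add a parameter $\alpha_n$ to the ridge. Their Theorem 2 gives consistency when $\alpha_n\to0$, $n\alpha_n^2\to\infty$, and the centered truth lies in the reproducing kernel Hilbert space $\mathcal H(\Omega_0)$. We ask how far these conditions can be relaxed.

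Inside $\mathcal H(\Omega_0)$ no correction is needed (Lemma 1 below). Outside it, we show that sampling does destroy consistency, and we find how much regularization restores it. To isolate this effect, we take $K$ known and $\Omega_0$ commuting with $K^*K$.

Our main result, Theorem 1, concerns a scalar regressor with a normal first stage, and the prior $\Omega_0=(K^*K)^s$, a g-prior of the kind studied in [4]. Prior and operator are then perfectly aligned. Nevertheless there is a sharp threshold, and the posterior fails when the instruments are *strong*. For $s=1$, the ordinary posterior is consistent at every truth exactly when the first stage $R^2$ is at most $1/e$. Theorem 2 treats commuting priors with bounded variance function. For that class, the rate $n^{-1/2}$ in [3] is the exact boundary for consistency on all of $L^2$.

The closest earlier results are positive. Knapik, van der Vaart and van Zanten [8] analyze commuting priors in white noise, and Gugushvili, van der Vaart and Yan [5] treat observations at deterministic points. For instrumental regression, the consistency theorems of Kankanala [7] and Meunier et al. [9] place the truth in the reproducing kernel space. Random designs with a truth outside that space are covered by Rastogi and Mathé [12] and by Baquet and Van Bever [1]. Both papers assume bounded kernels, a link condition, and a ridge of larger order than $1/n$. Our examples show that boundedness cannot simply be dropped, and that the link cannot be replaced by commutation. We know of no earlier example in which sampling alone makes a commuting Gaussian posterior inconsistent.

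The mechanism has relatives in approximation theory. Hermite least squares with normal sampling is unstable unless the sample is very large [15], and Gaussian kernel interpolation has a Runge phenomenon [10]. Here the fit is penalized and the prior is fixed, so a different argument is needed.

Section 2 sets out the model. Section 3 describes the posterior and gives the threshold in the normal case. Section 4 deals with bounded prior variance and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Model

The law $F$ of $(Z,W)$ is known and has a Lebesgue density. We write $\|\cdot\|$ for the norms of $L^2_F(Z)$ and $L^2_F(W)$, and $\mathcal R(\cdot)$ for the range of an operator.

**Assumption 1** *The operator $K:L^2_F(Z)\to L^2_F(W)$ is injective. The pairs $(y_i,w_i)$ are i.i.d., with*
$$y_i=K\varphi_*(w_i)+\varepsilon_i,$$
*where $\varphi_*\in L^2_F(Z)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $w_i$.*

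Every $\varphi_*$ arises from a structural model, since $U=Y-\varphi_*(Z)$ has $\mathbb E(U|W)=0$.

**Assumption 2** *The prior on $\varphi$ is centered Gaussian with covariance $\sigma^2\Omega_0$. The operator $\Omega_0$ is injective, is trace class, and commutes with $K^*K$.*

A prior mean $\varphi_0$ is handled by replacing $\varphi_*$ with $\varphi_*-\varphi_0$. Recall that $\mathcal H(\Omega_0)=\mathcal R(\Omega_0^{1/2})$.

The operator $T=K\Omega_0^{1/2}$ is Hilbert–Schmidt. Hence $T\chi(w)=\langle g_w,\chi\rangle$ for some $g_w\in L^2_F(Z)$ with $\mathbb E\|g_W\|^2<\infty$. We set
$$S=T^*T=\mathbb E(g_W\otimes g_W),\qquad \hat S=\frac1n\sum_{i=1}^n g_{w_i}\otimes g_{w_i}.$$

## 3 Bayesian Analysis

Let $\alpha=\alpha_n\ge0$ and $a_n=\alpha_n+1/n$. The regularized posterior $\mu_\alpha$ of [3] is the Gaussian measure with mean and covariance
$$\hat\varphi_\alpha=\Omega_0^{1/2}(\hat S+a_n)^{-1}\frac1n\sum_i y_ig_{w_i},\qquad 
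\Omega_{y,\alpha}=\sigma^2a_n\,\Omega_0^{1/2}(\hat S+a_n)^{-1}\Omega_0^{1/2}.$$
The choice $\alpha_n=0$ gives the ordinary posterior.

We call $\mu_\alpha$ *consistent at* $\varphi_*$ if $\mu_\alpha\{\|\varphi-\varphi_*\|>\epsilon\}\to0$ in probability for every $\epsilon>0$. Failure of this property implies failure of the almost sure version used in [3].

Let $B_n\varphi_*$ be the posterior mean with $y_i$ replaced by $K\varphi_*(w_i)$. An elementary lemma reduces consistency to the behavior of the random linear map $B_n$.

**Lemma 1** *Let Assumptions 1 and 2 hold and let $\alpha_n\to0$. Then $\operatorname{tr}\Omega_{y,\alpha}\to0$ and $\|\hat\varphi_\alpha-B_n\varphi_*\|\to0$ in probability. Hence $\mu_\alpha$ is consistent at $\varphi_*$ if and only if $B_n\varphi_*\to\varphi_*$ in probability. If $\varphi_*\in\mathcal H(\Omega_0)$, this convergence holds almost surely.*

**Proof:** See Appendix 6.1. ∎

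The argument for inconsistency in [3] assumes $\varphi_*\in\mathcal H(\Omega_0)$, so it cannot be correct as written. A counterexample must lie outside that space.

It must also depend on the sampling of $W$. In the white noise version of the model, $\hat S$ is replaced by $S$, and $B_n\varphi_*$ becomes $S(S+a_n)^{-1}\varphi_*$. This converges to $\varphi_*$ for every $\varphi_*\in L^2_F(Z)$.

### 3.1 Asymptotic Analysis in the Normal Model

**Assumption 3** *$Z$ is scalar, and $(Z,W)$ is jointly normal with multiple correlation $\rho\in(0,1)$. The prior has $\Omega_0=(K^*K)^s$ for some $s>0$.*

Only the index $\mathbb E(Z|W)$ enters the posterior, so we may take $Z$ and $W$ to be scalar and standard normal. For the orthonormal Hermite polynomials $h_k$,
$$Kh_k=\rho^kh_k,\qquad \Omega_0h_k=\omega^kh_k,\qquad Sh_k=q^kh_k,$$
where $\omega=\rho^{2s}$ and $q=\rho^2\omega$. The critical exponent is
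$$\gamma_*=\tfrac12\log(1/q)=(1+s)\log(1/\rho).$$

**Theorem 1** *Let Assumptions 1–3 hold.*

*(i) If $\alpha_n\to0$ and $\liminf n^{\gamma_*}a_n>0$, then $\mu_\alpha$ is consistent at every $\varphi_*\in L^2_F(Z)$.*

*(ii) Let $\gamma_*<\gamma\le1$. There are constants $c>0$ and $r\in(0,1)$, depending only on $(\rho,s,\gamma)$, with the following property. Fix any $\varphi_1\in L^2_F(Z)$ and $t>0$. For almost every sequence $(\xi_k)$ of independent standard normal variables, the fixed truth*
$$\varphi_*=\varphi_1+t\sum_{k\ge0}r^k\xi_kh_k$$
*satisfies*
$$\mathbb P\Big(\inf_{0\le\alpha\le n^{-\gamma}}\|\hat\varphi_\alpha\|\ge n^c\Big)\to1 .$$
*Moreover, $\sup_{0\le\alpha\le n^{-\gamma}}\mu_\alpha\{\|\varphi\|\le n^c/2\}\to0$ in probability.*

**Proof:** See Appendices 6.3 and 6.5. ∎

**Corollary 1** *Under Assumptions 1–3:*

*(i) the ordinary posterior is consistent at every $\varphi_*\in L^2_F(Z)$ if and only if $\rho^{1+s}\le1/e$;*

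*(ii) for $\alpha_n=n^{-\gamma}$ with $0<\gamma\le1$, the regularized posterior is consistent at every $\varphi_*\in L^2_F(Z)$ if and only if $\gamma\le\gamma_*$.*

With $\varphi_1=0$, the bad truths in Theorem 1 have geometrically decreasing Hermite coefficients. They are entire functions and satisfy a source condition $\varphi_*\in\mathcal R((K^*K)^\beta)$ for some $\beta>0$. Since part (ii) is uniform in $\alpha$, it also covers data-driven choices in $[0,n^{-\gamma}]$.

As $\rho\to1$ we have $\gamma_*\to0$, so no polynomial rule for $\alpha_n$ works for all normal designs. The first stage simulated in [3] has $\rho^2\approx0.263$. With that first stage and the g-prior, the ordinary posterior fails for $s$ below about $0.497$.

The value of $\gamma_*$ has a simple explanation. The $L^2$ mass of $h_k$ is spread over $|w|\le2\sqrt k$, while the sample fills only $|w|\le\sqrt{2\log n}$. The data therefore control degrees up to $\frac12\log n$. The posterior fits degrees up to the solution of $q^k=a_n$. These two degrees agree when $a_n=n^{-\gamma_*}$.

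This comparison does not by itself prove divergence. Indeed, $B_n$ is always a contraction in the norm of $\mathcal H(\Omega_0)$, and its eigenvalues lie in $[0,1]$. The main step is to show that its singular values in $L^2$ are large.

**Lemma 2** *Let Assumptions 1–3 hold and let $\gamma_*<\gamma\le1$. There are constants $L,c>0$ and events $\mathcal D_n$, depending only on the instruments, with $\mathbb P(\mathcal D_n)\to1$ and the following property. On $\mathcal D_n$, for large $n$ and every $\alpha\in[0,n^{-\gamma}]$, the restriction of $B_n$ to polynomials of degree at most $L\log n$ has at least $c\log n$ singular values of size at least $n^c$.*

**Proof:** See Appendix 6.4. ∎

The proof compares $\hat S$ with its conjugates under the rotations $h_k\mapsto e^{ik\vartheta}h_k$, which leave $S$ unchanged. We find many directions that the sample almost misses after any small rotation, but that it detects after some larger one. An analytic function of $\vartheta$ can behave in this way only if it is large at complex angles. At a suitable imaginary angle, that function is a compression of $B_n$.

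## 4 The Bounded Prior Variance Case

Let $(\omega_j,e_j)$ be the eigensystem of $\Omega_0$. We say that the prior has *bounded variance* if $\sum_j\omega_je_j(z)^2$ is essentially bounded. Jensen's inequality then shows that $\|g_w\|$ is essentially bounded. The prior of Section 3.1 does not have bounded variance. For priors that do, there is a different threshold.

**Theorem 2** *Fix $\theta\in[0,1]$ and a sequence $\alpha_n\ge0$ tending to zero. The following are equivalent.*

*(i) In every model satisfying Assumptions 1 and 2 with bounded prior variance, $\mu_\alpha$ is consistent at every $\varphi_*\in\mathcal R(\Omega_0^{\theta/2})$.*

*(ii) $\liminf n\,a_n^{2-\theta}>0$.*

**Proof:** See Appendix 6.6. ∎

For $\theta=0$ the condition is $\liminf n\alpha_n^2>0$. Within this class, the rate condition of [3] is thus enough to remove the hypothesis $\varphi_*\in\mathcal H(\Omega_0)$, and essentially nothing weaker is. The ordinary posterior satisfies (ii) only when $\theta=1$. The counterexample for necessity uses an operator $K$ that is not compact.

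When bounded variance and the g-prior link hold together, both failures disappear.

**Theorem 3** *Let Assumptions 1 and 2 hold, with bounded prior variance and $\Omega_0=(K^*K)^s$ for some $s>0$. For every sequence $\alpha_n\ge0$ tending to zero, including $\alpha_n=0$, $\mu_\alpha$ is consistent at every $\varphi_*\in L^2_F(Z)$.*

**Proof:** See Appendix 6.7. ∎

## 5 Conclusions

Sampling of the instruments can make a Gaussian posterior diverge, even with a known operator and a prior that is diagonal in its singular basis. The correction proposed in [3] removes this failure once it reaches the order $n^{-\gamma_*}$ in the normal g-prior model, or the order $n^{-1/2}$ over commuting priors with bounded variance. Neither exponent can be improved.

In the normal model, three questions remain open. We do not identify the exact exponent of divergence. We do not know whether a bad truth can be bounded. Finally, Theorem 1 does not cover sequences for which $n^{\gamma_*}a_n$ tends to zero more slowly than every power of $n$; this gap does not affect Corollary 1.

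## 6 Appendix

We use the following notation.

- $a=a_n$. The letters $c,C$ denote positive constants that do not depend on $n$, $a$ or the sample.
- $\|u\|_n^2=n^{-1}\sum_i|u(w_i)|^2$.
- $\hat T\chi=n^{-1/2}(T\chi(w_i))_{i\le n}$, so that $\hat S=\hat T^*\hat T$ and $\langle\hat S\chi,\chi\rangle=\|T\chi\|_n^2$.
- $A=\hat S(\hat S+a)^{-1}$, so that $0\le A\le I$, $A\le\hat S/a$ and $B_n\Omega_0^{1/2}=\Omega_0^{1/2}A$.
- $s_1(\cdot)\ge s_2(\cdot)\ge\dots$ are singular values.

### 6.1 Proof of Lemma 1

By the strong law, $\|\hat S-S\|\to0$ almost surely. On this event, for every $\psi$ and $b>0$,
$$\limsup_n\langle(I-A)\psi,\psi\rangle\le\langle b(S+b)^{-1}\psi,\psi\rangle .$$
The right side tends to zero with $b$, because $S$ is injective. Thus $A\to I$ strongly. This proves the assertion on $\mathcal H(\Omega_0)$. Dominated convergence also gives $\operatorname{tr}\Omega_{y,\alpha}=\sigma^2\operatorname{tr}[\Omega_0(I-A)]\to0$.

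Given the instruments, $\hat\varphi_\alpha-B_n\varphi_*$ is centered with covariance
$$\sigma^2n^{-1}\Omega_0^{1/2}\hat S(\hat S+a)^{-2}\Omega_0^{1/2}\le\Omega_{y,\alpha},$$
since $na\ge1$. Chebyshev's inequality gives the remaining claims. ∎

We record an identity for later use. Put
$$\chi_a=(S+a)^{-1}T^*K\varphi_*,\qquad \varphi_a=\Omega_0^{1/2}\chi_a,\qquad v=K(\varphi_*-\varphi_a).$$
By commutation, $\varphi_a=S(S+a)^{-1}\varphi_*\to\varphi_*$. Since $a\chi_a=T^*v$,
$$B_n\varphi_*-\varphi_a=\Omega_0^{1/2}(\hat S+a)^{-1}\Big[\frac1n\sum_iv(w_i)g_{w_i}-T^*v\Big].\tag{1}$$

### 6.2 Polynomials on a Normal Sample

Let $f$ be the standard normal density. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with complex coefficients allowed. Write $P_m$ for the Chebyshev polynomial of degree $m$. Define $Q_\zeta h_k=\zeta^kh_k$, so that $T=Q_{\sqrt q}$ and $\Omega_0=Q_\omega$.

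We use four classical facts.

- $xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ and $h_k'=\sqrt k\,h_{k-1}$. Hence, for $u\in\mathcal P_k$,
$$\|x^iu\|\le(2\sqrt{k+i})^i\|u\|,\qquad\|u'\|^2\le k\|u\|^2.\tag{2}$$
- For a polynomial $u$, complex $\zeta$ and standard normal $\xi$, Mehler's formula reads $Q_\zeta u(x)=\mathbb E\,u(\zeta x+\sqrt{1-\zeta^2}\,\xi)$.
- $|h_k(x)|\le e^{x^2/4}$ for real $x$ [6].
- The zeros of $h_j$ have modulus at most $\sqrt{4j+2}-c_0j^{-1/6}$, for an absolute constant $c_0>0$ [14, Theorem 6.32].

Set
$$N=\tfrac12\log n,\qquad R=2\sqrt N,\qquad R'=R-N^{-1/4},\qquad J=[-R',R'].$$
Note that $n^{-\gamma_*}=q^N$. Divide $J$ into equal cells of length $\ell\in[N^{-4},2N^{-4}]$. Let $\mathcal D_n$ be the event on which:

- $\max_i|w_i|\le R$;
- $n^{-1}\sum_ie^{w_i^2/2}\le N$;
- every cell $I$ contains at least $\frac n2\int_If$ observations.

The first condition fails with probability at most $2nf(R)/R\to0$. Since $\mathbb E(e^{W^2/2};|W|\le R)\le R$, the first holds and the second fails with probability at most $R/N\to0$. Each of the $O(N^{9/2})$ cells has expected count at least $cN^{-4}e^{2N^{1/4}}$, so Chebyshev's inequality and a union bound handle the third. Thus $\mathbb P(\mathcal D_n)\to1$.

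On $\mathcal D_n$,
$$\|u\|_n^2\le N\sup_{|x|\le R}|u(x)|^2e^{-x^2/2},\qquad\text{and hence}\qquad\|h_k\|_n^2\le N.\tag{3}$$

**Lemma 3** *Fix $L\ge3$ and $\delta>0$, and let $d=\lfloor LN\rfloor$. There are $\eta\in(0,1)$ and an arc $\Gamma=\{e^{i\vartheta}:|\vartheta|\le\vartheta_0\}$, with $\vartheta_0>0$, such that for large $n$, on $\mathcal D_n$, every $u\in\mathcal P_d$ satisfies:*

*(a) $\|u\|\le C\|u\|_n$ if $\deg u\le N+N^{1/4}$;*

*(b) $\|u\,1_{|x|\le(1+\eta)R}\|\le e^{\delta N}\|u\|_n$;*

*(c) $\|u\|\le e^{\delta N}\|u\|_n$ if $\deg u\le(1+\eta)N$;*

*(d) $\|Q_\zeta u\|_n\le e^{\delta N}\|u\|_n$ for all $\zeta\in\Gamma$.*

**Proof.** *Part (a).* For $x,x'$ in a cell $I$ we have $|u(x)|^2\le2|u(x')|^2+2\ell\int_I|u'|^2$. Choose $x'$ to be the observation in $I$ that minimizes $|u|$. Integrating against $f$, summing over cells and using (2), we get
$$\int_J|u|^2f\le4\|u\|_n^2+4\ell^2d\,\|u\|^2=4\|u\|_n^2+o(1)\|u\|^2.\tag{4}$$

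Let $m=\lfloor c_0N^{1/3}/2\rfloor$ and $j=\lfloor N+N^{1/4}\rfloor+m+1$. The largest zero $\bar x$ of $h_j$ satisfies $\bar x\le R'-cN^{-1/6}$. Gauss quadrature at the zeros of $h_j$ has positive weights, and it is exact for both $|u|^2$ and $|u|^2P_m(x/\bar x)^2$. Therefore
$$\int|u|^2P_m(x/\bar x)^2f\le\|u\|^2 .$$
Outside $J$ we have $|P_m(x/\bar x)|\ge1+m^2(R'/\bar x-1)\ge1+c$. So a fixed positive fraction of $\|u\|^2$ comes from $J$, and (4) gives (a).

*A bound in the complex plane.* Let $\tilde u(z)=u(z)e^{-z^2/4}$ and $u_*=\max_J|\tilde u|=|\tilde u(x_0)|$. Take a subinterval of $J$ of length $1/R$ that contains the cell of $x_0$. On it $|u|\le2|u(x_0)|$, so Markov's polynomial inequality gives $|u'|\le4d^2R|u(x_0)|$. Since $d^2R\ell\to0$, we have $|u|\ge|u(x_0)|/2$ on the whole cell. The lower bound on the count of that cell yields
$$u_*\le CN^2\|u\|_n .$$

Write $z=R'(\tau+\tau^{-1})/2$ with $|\tau|\ge1$. As $|u|\le u_*e^N$ on $J$, Bernstein's inequality for ellipses gives
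$$|u(z)|\le u_*e^N|\tau|^d\le u_*e^N(1+3|z|/R)^d.\tag{5}$$
Thus $|\tilde u|\le u_*$ for $|\tau|=1$, and $|\tilde u|\le u_*e^{CN}$ for $|\tau|=2$. By the three circles theorem, $|\tilde u|\le u_*\exp(CN\log_2|\tau|)$ in between. We can therefore choose $\eta<\min(1,\delta/9)$ so that
$$|\tilde u(z)|\le e^{\delta N/3}\|u\|_n\qquad\text{whenever }\operatorname{dist}(z,[-R,R])\le\eta R.\tag{6}$$

*Parts (b) and (c).* Integrating (6) bounds the left side of (b) by $C\sqrt R\,e^{\delta N/3}\|u\|_n$, which proves (b). If $\deg u\le(1+\eta)N$, then (2) with $i=1$ gives
$$\|u\,1_{|x|>(1+\eta)R}\|^2\le\big((1+\eta)^{-1}+o(1)\big)\|u\|^2 .$$
Together these two bounds prove (c).

*Part (d).* Fix $|x|\le R$ and put $z=\zeta x+\sqrt{1-\zeta^2}\,\xi$, where $|\zeta|=1$ and $|1-\zeta^2|\le1$. Choose $b\ge2$ such that $(4+3t)^L\le e^{t^2}$ for $t\ge b$. By (5), the event $|\xi|>bR$ contributes to Mehler's formula at most
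$$u_*e^NR\int_b^\infty(4+3t)^{LN}e^{-2Nt^2}dt\le u_* .$$
If $|\xi|\le bR$ and $\zeta$ lies in a short enough arc $\Gamma$, then $|z-x|\le\eta R$, and so $|z^2-x^2|/4\le3\eta N$. By (6), $|u(z)|e^{-x^2/4}\le e^{2\delta N/3}\|u\|_n$. Applying (3) to $Q_\zeta u$ proves (d). ∎

### 6.3 Proof of Theorem 1 (i)

Work on $\mathcal D_n$. Split $T\chi=u_1+u_2$, where $u_1$ contains the Hermite degrees up to $d_1=\lfloor N+N^{1/4}\rfloor$. By (3) and the hypothesis $a\ge cq^N$,
$$\|u_2\|^2+\|u_2\|_n^2\le CNq^{d_1}\|\chi\|^2\le a\|\chi\|^2$$
for large $n$. Applying Lemma 3(a) to $u_1$ gives
$$S+a\le C(\hat S+a).\tag{7}$$

Let $\beta=1/(1+s)$, so that $\rho^2=q^\beta$ and $\omega=q^{1-\beta}$. Then
$$\|\Omega_0^{1/2}(S+a)^{-1/2}\|^2=\sup_k\frac{q^{(1-\beta)k}}{q^k+a}\le a^{-\beta}.$$
We also have $\|(\hat S+a)^{-1/2}\hat T^*\|\le1$ and, by (7), $\|(\hat S+a)^{-1/2}T^*\|\le C$. Hence (1) and (7) give
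$$\|B_n\varphi_*-\varphi_a\|\le Ca^{-\beta/2}(\|v\|_n+\|v\|).$$
Finally, $\mathbb E\|v\|_n^2=\|v\|^2$, and by dominated convergence
$$a^{-\beta}\|v\|^2=\sum_k\frac{(q^k/a)^\beta}{(1+q^k/a)^2}\langle\varphi_*,h_k\rangle^2\to0 .$$
Lemma 1 completes the proof. ∎

### 6.4 Proof of Lemma 2

Work on $\mathcal D_n$ with $n$ large, and fix $\kappa\in(1,\gamma/\gamma_*)$. All estimates below are uniform over
$$e^{-2N}\le a\le q^{\kappa N},$$
which covers $0\le\alpha\le n^{-\gamma}$.

Fix $L\ge3$ with $q^L\le e^{-3}$, and let $d=\lfloor LN\rfloor$. Matrices are written in the basis $(h_k)$. By (3),
$$A_{kk}\le Ne^{2N}q^k,\qquad\text{so}\qquad\sum_{k>d}A_{kk}=o(1)\quad\text{and}\quad\operatorname{tr}A\le LN+2.\tag{8}$$

**Step 1: $A$ is far from diagonal.** We prove that, for some $c_1>0$,
$$\sum_{k\ne l}A_{kl}^2\ge c_1N.\tag{9}$$

Choose $\delta$ and then $\eta$ so small that $e^{-2\delta}q^{1+2\eta}>q^\kappa$ and Lemma 3(c) applies up to degree $(1+2\eta)N$. For $\chi$ of at most this degree,
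$$\|T\chi\|_n^2\ge e^{-2\delta N}q^{(1+2\eta)N}\|\chi\|^2\ge ae^{cN}\|\chi\|^2 .$$
The min–max principle gives
$$\operatorname{tr}A\ge(1+2\eta)N-1.\tag{10}$$

Define $X$ on polynomials by $TX\chi(x)=(x/R)\,T\chi(x)$. Explicitly,
$$Xh_k=\frac1{2\sqrt N}\Big(\sqrt{(k+1)/q}\;h_{k+1}+\sqrt{qk}\;h_{k-1}\Big).\tag{11}$$
We have $\hat TX=D\hat T$, where $D=\operatorname{diag}(w_i/R)$ has norm at most one. Since $A=\hat T^*(\hat T\hat T^*+a)^{-1}\hat T$, it follows that for every $m$
$$\sum_{k,l}A_{kl}(X^{2m})_{lk}=\operatorname{tr}\big[D^{2m}\hat T\hat T^*(\hat T\hat T^*+a)^{-1}\big]\le\operatorname{tr}A\le LN+2.\tag{12}$$

The entries $(X^{2m})_{lk}$ are nonnegative, vanish for $|k-l|>2m$, and are at most $C(1+k/N)^m$, with $C$ depending on $m$. Counting closed paths in (11) gives, for $k\ge m$,
$$(X^{2m})_{kk}\ge\binom{2m}m4^{-m}\Big(\frac{k-m}N\Big)^m\ge\frac1{2m+1}\Big(\frac{k-m}N\Big)^m.$$

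By (10) and $A_{kk}\le1$, the indices $k\ge(1+\eta)N+m$ carry at least $\eta N/2$ of the trace of $A$. The diagonal terms in (12) therefore sum to at least
$$\frac{\eta(1+\eta)^m}{2(2m+1)}\,N .$$
Fix $m$ so that this is at least $(L+2)N$. The off-diagonal terms in (12) then sum to at most $2-2N$.

Those with $\max(k,l)>d$ contribute $o(1)$, by (8) and $A_{kl}^2\le A_{kk}A_{ll}$. The remaining entries of $X^{2m}$ have sum of squares at most $CN$. The Cauchy–Schwarz inequality proves (9).

**Step 2: few eigenvalues lie near $a$.** Let $\nu_0\ge\dots\ge\nu_d$ be the eigenvalues of the compression of $\hat S$ to $\mathcal P_d$. We prove that there is a fixed integer $m$, unrelated to that of Step 1, such that
$$\nu_j\le q^N\ \text{ and }\ j+m\le d\qquad\Longrightarrow\qquad\nu_{j+m}\le\nu_j/4.\tag{13}$$

Choose $t_0<1$ with $\sqrt{t_0}\,(q^{-1/2}+q^{1/2})>2$, and let $k_0=\lfloor t_0N\rfloor$. The points
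$$\tfrac12\sqrt t\,\big(q^{-1/2}e^{i\vartheta}+q^{1/2}e^{-i\vartheta}\big),\qquad t_0\le t\le L,\quad\vartheta\in\mathbb R,\tag{14}$$
form a compact set disjoint from $[-1,1]$. Fix $m$ with $|P_m|\ge3$ on this set, and put $M=P_m(X)$. The matrix $M$ has fixed bandwidth and is bounded on $\mathcal P_d$ uniformly in $n$.

We first show that
$$\|M\chi\|\ge(3-o(1))\|\chi\|\qquad\text{for }\chi\in\operatorname{span}\{h_k:k_0<k\le d\}.\tag{15}$$
We use the standard localization argument (compare [2, Chapter 3]). Let $(\psi_i)_{i\in\mathbb Z}$ be the translates of a tent-shaped sequence of width $\sqrt N$, normalized so that $\sum_i\psi_i(k)^2=1$. They act on Hermite coefficients by multiplication. We have $\sum_i(\psi_i(k)-\psi_i(l))^2\le C|k-l|^2/N$, and hence
$$\sum_i\|(\psi_iM-M\psi_i)\chi\|^2\le C\|\chi\|^2/N .$$
By (11), near the support of $\psi_i\chi$ the matrix $X$ differs by $O(N^{-1/2})$ from a convolution on $\mathbb Z$ with symbol (14), for some $t\in[t_0,L]$. Parseval's identity gives $\|M\psi_i\chi\|\ge(3-CN^{-1/2})\|\psi_i\chi\|$. Summing squares over $i$ proves (15).

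Next let $\chi\in\mathcal P_d$ satisfy $\|\chi\|=1$ and $\|T\chi\|_n^2\le q^N$. We show that its projection $\chi^-$ on $\mathcal P_{k_0}$ has norm $o(1)$. Put $u=T\chi$ and $u^-=T\chi^-$. Taking $i=\lfloor(1-t_0)N/2\rfloor$ in (2) gives
$$\|u^-1_{|x|>R}\|\le\big((k_0+i)/N\big)^{i/2}\|u^-\|=o(1)\|u^-\|.$$
Split the integral $\|u^-\|^2=\langle u,u^-\rangle$ at $|x|=R$. Lemma 3(b) then gives
$$\|u^-\|\le e^{\delta N}q^{N/2}+o(1)\|u\|\le e^{\delta N}q^{N/2}+o(1)\big(\|u^-\|+q^{k_0/2}\big).$$
Taking $\delta$ small, we obtain $\|\chi^-\|\le q^{-k_0/2}\|u^-\|=o(1)$. Together with (15), this shows that $\|M\chi\|\ge2\|\chi\|$.

On the other hand $\|TM\chi\|_n\le\|T\chi\|_n$, because $|P_m(w_i/R)|\le1$ for every $i$.

Now suppose $\nu_j\le q^N$. Consider the elements of $\mathcal P_{d-m}$ that are orthogonal to the eigenvectors for $\nu_0,\dots,\nu_{j-1}$. Their image under $M$ has codimension at most $j+m$ in $\mathcal P_d$. On this image the Rayleigh quotient of $\hat S$ is at most $\nu_j/4$. The min–max principle proves (13).

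**Step 3: a rotation reveals directions that the sample almost misses.** Choose $\epsilon>0$ so that $e^\epsilon q^\kappa\le q$ and $2m\epsilon\le c_1/4$. Let $V\subset\mathcal P_d$ be spanned by the eigenvectors with $\nu_j\le ae^{-\epsilon N}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on $V$ and on $\mathcal P_d\ominus V$.

By (13), at most $2m\epsilon N+m$ of the $\nu_j$ lie in $(ae^{-\epsilon N},ae^{\epsilon N}]$. The eigenvalues of $\hat S$ dominate those of its compression, so at most $(1+e^{-\epsilon N})\operatorname{tr}A$ of the $\nu_j$ exceed $ae^{\epsilon N}$. Hence
$$\operatorname{rank}\Pi'\le\operatorname{tr}A+c_1N/2 .$$

Let $\bar A$ be the diagonal part of $A$. By (9) and $A^2\le A$, we have $\|\bar A\|_{HS}^2\le\operatorname{tr}A-c_1N$. Therefore
$$2\operatorname{tr}(\bar A\Pi')\le\|\bar A\|_{HS}^2+\operatorname{rank}\Pi'\le2\operatorname{tr}A-c_1N/2 .$$
With (8), this gives $\operatorname{tr}(\bar A\Pi)\ge c_1N/5$.

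Define an operator on $V$, analytic in $\zeta\ne0$, by
$$\Phi(\zeta)=\Pi\,Q_\zeta AQ_{1/\zeta}\,\Pi .$$
On the unit circle $0\le\Phi\le I$, and the average of $\Phi$ over the circle is $\Pi\bar A\Pi$. So $\operatorname{tr}\Phi(\zeta_1)\ge c_1N/5$ for some $\zeta_1$ with $|\zeta_1|=1$. Since $\dim V\le LN+1$, there is a constant $c_2>0$ such that
$$s_j(\Phi(\zeta_1))\ge c_2,\qquad j=\lceil c_2N\rceil.\tag{16}$$

Take $\Gamma$ from Lemma 3(d) with $\delta=\epsilon/4$. For $\zeta\in\Gamma$ and a unit vector $\chi\in V$,
$$\langle\Phi(\zeta)\chi,\chi\rangle\le a^{-1}\|Q_{1/\zeta}T\chi\|_n^2\le e^{-\epsilon N/2}.\tag{17}$$

**Step 4: passage to complex rotations.** Let $B$ be the restriction of $B_n$ to $\mathcal P_d$, where it equals $Q_{\sqrt\omega}AQ_{1/\sqrt\omega}$. For $|\zeta|=\sqrt\omega$, the operator $\Phi(\zeta)$ is obtained by composing $B$ with contractions. Thus $s_i(\Phi(\zeta))\le s_i(B)$ for all $i$. The same holds for $|\zeta|=1/\sqrt\omega$, because $\Phi(1/\bar\zeta)=\Phi(\zeta)^*$.

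We apply the two-constants argument [11]. With $j$ as in (16), the function
$$\Lambda(\zeta)=\sum_{i\le j}\log s_i(\Phi(\zeta))=\log\|{\wedge}^j\Phi(\zeta)\|$$
is subharmonic, being the logarithm of the norm of an analytic matrix.

Let $H$ be the harmonic function on $\{\sqrt\omega<|\zeta|<1/\sqrt\omega\}\setminus\Gamma$ with boundary values $1$ on $\Gamma$ and $0$ on the two circles. It does not depend on $n$, and its minimum $H_0$ on the unit circle is positive. By (17) and the maximum principle,
$$\Lambda(\zeta)\le\Big(\sum_{i\le j}\log s_i(B)\Big)_+-H(\zeta)\,j\epsilon N/2 .$$
At $\zeta_1$ the left side is at least $j\log c_2$, by (16). With $c_3=H_0\epsilon/6$, we conclude that for large $n$
$$\sum_{i\le j}\log s_i(B)\ge2c_3\,jN .$$

By (3), $\|K\varphi\|_n\le C\sqrt N\|\varphi\|$, and so $s_1(B)\le C\sqrt{N/a}\le e^{2N}$. It follows that at least $c_3j/2$ singular values of $B$ are at least $e^{c_3N}$. Since $N=\frac12\log n$ and $d\le L\log n$, Lemma 2 is proved. ∎

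### 6.5 Proof of Theorem 1 (ii)

Let $L,c$ be as in Lemma 2, and set $r=e^{-c/(2L)}$. Then $r^k\ge n^{-c/2}$ for $k\le L\log n$. On $\mathcal D_n$, the restriction of $B_nQ_r$ to these degrees has at least $c\log n$ singular values of size at least $n^{c/2}$.

Treat $(\xi_k)$ as random and independent of $(w_i,\varepsilon_i)_i$. Fix $\alpha\in[0,n^{-\gamma}]$. Condition on the errors, on instruments in $\mathcal D_n$, and on $(\xi_k)_{k>L\log n}$. In the corresponding left singular directions, $\hat\varphi_\alpha$ has at least $c\log n$ independent normal coordinates, each with standard deviation at least $tn^{c/2}$. Whatever their means, for large $n$,
$$\mathbb P\big(\mathcal D_n,\ \|\hat\varphi_\alpha\|\le2n^{c/4}\big)\le\big(2n^{-c/4}/t\big)^{c\log n}.$$

Take a union bound over the multiples of $n^{-2}$ in $[0,n^{-\gamma}]$. The resulting bound is summable in $n$. By Fubini's theorem and $\mathbb P(\mathcal D_n)\to1$, almost every fixed sequence $(\xi_k)$ has the following property: with sampling probability tending to one, $\|\hat\varphi_\alpha\|>2n^{c/4}$ at all grid points.

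Between grid points we use
$$\|\partial_\alpha\hat\varphi_\alpha\|\le a^{-3/2}\Big(n^{-1}\sum_iy_i^2\Big)^{1/2}=O_p(n^{3/2}).$$
This proves the first assertion, with exponent $c/4$. The second follows from Chebyshev's inequality, because $\operatorname{tr}\Omega_{y,\alpha}\le\sigma^2\operatorname{tr}\Omega_0$ for every $\alpha$. ∎

### 6.6 Proof of Theorem 2

*(ii) implies (i).* Let $\varphi_*=\Omega_0^{\theta/2}\psi$. Commutation and $K^*K\le I$ give
$$\|v\|^2\le\|S^{\theta/2}a(S+a)^{-1}\psi\|^2=o(a^\theta),$$
where the last step is dominated convergence. The bracket in (1) is a centered sample mean, and $\|g_w\|$ is bounded. Hence
$$\mathbb E\|B_n\varphi_*-\varphi_a\|^2\le\frac{C\|v\|^2}{na^2}\to0,$$
and Lemma 1 applies.

*(i) implies (ii).* Suppose that (ii) fails. Choose $n_j\uparrow\infty$ such that $p_j=a_{n_j}$ satisfies
$$p_j\le2^{-j-2},\qquad n_jp_j^{2-\theta}\le16^{-j}.$$
We first build a discrete model and then give it a density.

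The variables $Z$ and $W$ share a block label $j\ge1$, which has probability $2^{-j}$. In block $j$, write $p=p_j$ and $\pi=2^{-j}-p/2$.

- $W$ takes the values $-,0,+$, with unconditional probabilities $p/2$, $2^{-j}-p$ and $p/2$.
- If $W=\pm$, then $Z$ equals $W$ or a third value $\circ$, with equal probabilities.
- If $W=0$, then $Z$ equals $+$ or $-$, with equal probabilities.

Write a function on the block as $\varphi(\circ)=x_0$ and $\varphi(\pm)=x_1\pm x_2$. Its squared norm is $px_0^2/2+\pi(x_1^2+x_2^2)$, and
$$K\varphi(0)=x_1,\qquad K\varphi(\pm)=(x_0+x_1\pm x_2)/2 .$$
So $K$ is injective, and $K^*K$ preserves the even and the odd functions of each block.

Give $\Omega_0$ the eigenvalue $p$ on the even functions and $\pi$ on the odd ones. It is injective and trace class, it commutes with $K^*K$, and its variance function is at most $2$. On the block,
$$\|\Omega_0^{-1/2}\varphi\|^2=x_0^2/2+\pi x_1^2/p+x_2^2 .$$
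Let $\varphi_*$ have $x_0=b=2^{-j}p^{(\theta-1)/2}$ and $x_1=x_2=0$. Then $\|\Omega_0^{-\theta/2}\varphi_*\|^2=\sum_j4^{-j}/2<\infty$.

The function $B_n\varphi_*$ minimizes $\|K(\varphi_*-\varphi)\|_n^2+a\|\Omega_0^{-1/2}\varphi\|^2$, and this problem separates over blocks. Consider block $j$ at $n=n_j$, where $a=p$. Let $n_\pm$ count the observations in the block with $W=\pm$, and put
$$\Sigma=\frac{n_++n_-}{np},\qquad\Delta=\frac{n_+-n_-}{np},\qquad x=b-x_0-x_1 .$$
The first order conditions in $x_2$ and $x_0$ are
$$(\Sigma+4)x_2=\Delta x,\qquad2x_0=\Sigma x-\Delta x_2 .$$
As $|\Delta|\le\Sigma$, they give $|b-x_1|=|x+x_0|\le(1+\Sigma/2)|x|$. Hence
$$|x_2|\ge\frac{|\Delta|\,|b-x_1|}{(\Sigma+4)(1+\Sigma/2)} .$$

Since $np\ge1$, the variable $n_+-n_-$ has second moment $np$ and fourth moment at most $4(np)^2$. The Paley–Zygmund inequality gives $\mathbb P(\Delta^2\ge1/(2np))\ge1/16$. Also $\mathbb P(\Sigma>32)\le1/32$, because $\mathbb E\Sigma=1$. With probability at least $1/32$, therefore, $|x_1|+|x_2|\ge cb/\sqrt{np}$, and
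$$\|B_{n_j}\varphi_*\|^2\ge\frac{c\,8^{-j}}{n_jp_j^{2-\theta}}\ge c\,2^j.\tag{18}$$

To obtain a density, label the states by integers and replace $(Z,W)$ by $(Z+Z',W+W')$. Here $(Z',W')$ is an independent pair with density $1+\sum_{i\ge1}4^{-i}\phi_i(z)\phi_i(w)$ on $(0,1)^2$, where $1,\phi_1,\phi_2,\dots$ is the orthonormal cosine basis. The new operator is a tensor product and is injective.

On block $j$, tensor the prior covariance with the operator that has eigenvalue $1$ on constants and $\epsilon_j4^{-i}$ on $\phi_i$, where $0<\epsilon_j\le1$. Keep the same truth. All the assumptions still hold, and the blocks still separate.

For each sample of size $n_j$, the fit on block $j$ tends to the discrete fit as $\epsilon_j\to0$. For small enough $\epsilon_j$, (18) therefore holds with $c/2$ and with probability at least $1/64$. By Lemma 1, statement (i) fails. ∎

### 6.7 Proof of Theorem 3

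We bound $B_n$ in two norms and interpolate. Since $0\le A\le I$,
$$\|\Omega_0^{-1/2}B_n\varphi\|\le\|\Omega_0^{-1/2}\varphi\|\qquad\text{for }\varphi\in\mathcal H(\Omega_0).\tag{19}$$

The second bound is a leave-one-out argument in the style of [16]. Draw one more instrument $w_{n+1}$. For $m\in\{n,n+1\}$, let $\chi_m$ minimize
$$\sum_{i\le m}\big(K\varphi(w_i)-\langle g_{w_i},\chi\rangle\big)^2+na\|\chi\|^2 .$$
Then $B_n\varphi=\Omega_0^{1/2}\chi_n$. By the Sherman–Morrison formula, the residual of $\chi_n$ at $w_{n+1}$ equals that of $\chi_{n+1}$ multiplied by
$$1+\langle g_{w_{n+1}},(n\hat S+na)^{-1}g_{w_{n+1}}\rangle .$$
This factor is bounded, because $na\ge1$. Comparison with $\chi=0$ bounds the residual sum of squares of $\chi_{n+1}$ by $\sum_{i\le n+1}K\varphi(w_i)^2$. By exchangeability, $\mathbb E\|K(\varphi-B_n\varphi)\|^2\le C\|K\varphi\|^2$, and so
$$\mathbb E\|KB_n\varphi\|^2\le C\|K\varphi\|^2.\tag{20}$$

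Let $\rho_j^2$ be the eigenvalues of $K^*K$. In its eigenbasis, (19) and (20) are bounds between weighted $L^2$ spaces, with weights $\rho_j^{-2s}$ and $\rho_j^2$. By the Stein–Weiss theorem [13], a linear map that is bounded for two such weights is bounded for each of their weighted geometric means, with norm at most the larger of the two norms. One of these means is the constant weight. Hence
$$\mathbb E\|B_n\varphi\|^2\le C\|\varphi\|^2$$
uniformly in $n$, for all $\varphi\in L^2_F(Z)$. Since $\mathcal H(\Omega_0)$ is dense, Lemma 1 gives consistency at every $\varphi_*$. ∎
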